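\documentclass[runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\sort}{sort}

\begin{document}
\title{Computing the Nucleolus from an Integral Dynamic Program: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Nucleolus from an Integral Dynamic Program}
\institute{}
\maketitle

\begin{abstract}
K\"onemann and Toth proved that the nucleolus of a cooperative game can be computed efficiently when its minimum excess coalition problem has a small integral dynamic program. We give a short proof of their theorem. For each vertex and each arc of the dynamic program, consider the smallest excess of a solution passing through it. We show that the nucleolus is the only imputation which lexicographically maximizes the sorted list of these numbers. It is therefore obtained from a lexicographic optimum of one explicit linear program of polynomial size. The proof uses no separation oracle, subspace avoidance or modular arithmetic, and the only algorithm it invokes is linear programming.
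\keywords{Cooperative Games \and Nucleolus \and Dynamic Programming \and Linear Programming}
\end{abstract}

\section{Introduction and Related Work}\label{sec:intro}

A \emph{cooperative game} $(n,\nu)$ assigns a value $\nu(S)$ to every coalition $S$ of the players $[n]=\{1,\dots,n\}$. The \emph{nucleolus} divides $\nu([n])$ among the players so that the worst treated coalition does as well as possible, then the second worst, and so on. Finding the worst treated coalition under a given division is the \emph{minimum excess coalition problem}. The main result of K\"onemann and Toth is that a dynamic program for this problem suffices to compute the nucleolus.

\begin{theorem}[K\"onemann and Toth~\cite{KT}]\label{th:main}
Let $(n,\nu)$ be a cooperative game with rational values and at least one imputation. If its minimum excess coalition problem can be solved in time $T$ by an integral dynamic program, then its nucleolus can be computed in time polynomial in $T$.
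\end{theorem}

We give a new proof in the same model, which is recalled in Section~\ref{sec:dp}. There, a dynamic program is an acyclic hypergraph $H=(V,E)$ whose paths represent coalitions. An allocation $x$ gives each path a length, and the excess of a coalition is the least length of a path representing it. For $a\in V\cup E$, we call the least length of a path through $a$ the \emph{local excess} $m_a(x)$. Our main observation is that these $|V|+|E|$ numbers can replace the $2^n-2$ excesses in the definition of the nucleolus.

\begin{theorem}\label{th:local}
Let $(n,\nu)$ be a cooperative game whose minimum excess coalition problem has an integral dynamic program on $H=(V,E)$. If an imputation $x$ lexicographically maximizes, over all imputations, the vector $(m_a(x))_{a\in V\cup E}$ sorted in non-decreasing order, then $x$ is the nucleolus.
\end{theorem}

Theorem~\ref{th:local} follows from a midpoint argument (Section~\ref{sec:lex}) and a telescoping sum (Section~\ref{sec:dp}). The same sum describes the local excesses by a small linear system, and this gives Theorem~\ref{th:main} (Section~\ref{sec:lp}).

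\subsection{The Nucleolus}

For a vector $x$ and a set $S$ of indices we write $x(S)=\sum_{i\in S}x_i$. The \emph{imputations} form the polytope
\[
I=\{x\in\R^n : x([n])=\nu([n]),\ x_i\ge\nu(\{i\})\text{ for all } i\in[n]\},
\]
which must be non-empty for the nucleolus to be defined. The \emph{excess} of a coalition $S$ is $\ex_S(x)=x(S)-\nu(S)$.

Let $\sort(y)$ list the entries of a vector $y$ in non-decreasing order. Given a finite family $f=(f_a)_{a\in A}$ of real functions on a set $X$, a \emph{leximin point} of $f$ on $X$ is a point $x\in X$ at which $\sort(f(x))$ is lexicographically largest.

\begin{definition}
The \emph{nucleolus} is the leximin point of $(\ex_S)_{\emptyset\ne S\subsetneq[n]}$ on $I$.
\end{definition}

Schmeidler~\cite{Schmeidler} introduced this point and proved that it exists and is unique.

\subsection{Computing the Nucleolus}

The usual method is the scheme of Maschler, Peleg and Shapley~\cite{MPS}, a sequence of linear programs with exponentially many constraints. To solve them by the ellipsoid method, one looks for a coalition of minimum excess whose incidence vector avoids a given linear subspace. For weighted voting games, Pashkovich~\cite{Pashkovich} reduced this task to optimization under congruency constraints modulo many primes.

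K\"onemann and Toth~\cite{KT} extend that reduction to all games. They then subdivide the arcs of the dynamic program, replicate its vertices to record residues, and optimize over the new hypergraph using a theorem of Martin, Rardin and Campbell~\cite{MRC}. Subspace avoidance also underlies the recent work of Lu, Xiao and Fang~\cite{LXF} and of Ebert and Ellerbrock~\cite{EE} (for the latter we rely on the account in~\cite{AC}).

A simpler subspace avoidance routine would shorten this route, but the scheme itself, the computation of its subspaces and the passage from separation to optimization would remain; see~\cite[Section~2.2]{LXF} for these steps. Our proof needs none of them and never modifies the hypergraph. In particular, we neither use nor reprove the result of~\cite{KT} on congruency constraints.

\subsection{Related Techniques}

The closest precedent we know for Theorem~\ref{th:local} is the \emph{lexicographic kernel}, studied by Yarom~\cite{Yarom} and algorithmically by Faigle, Kern and Kuipers~\cite{FKK}. It is also defined by a short list of minimum excesses, one for each ordered pair of players, but it may contain points other than the nucleolus. To our knowledge, it has not been observed before that indexing the list by the vertices and arcs of a dynamic program gives exactly the nucleolus.

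The individual tools are standard. Lemma~\ref{lem:midpoint} is the convexity argument behind the description of the nucleolus by objections and counterobjections~\cite[Chapter~14]{OR}. Lemma~\ref{lem:system} writes a path length as a sum of reduced costs, as in algorithms for $k$ shortest paths~\cite{Eppstein}. Vertex potentials occur as dual variables in~\cite{MRC}, and they have been used for the nucleolus of flow games~\cite{PRB}. The linear model for sorted vectors in Section~\ref{sec:lp} is that of Ogryczak and Tamir~\cite{OT} and Ogryczak and \'Sliwi\'nski~\cite{OS}. Puerto and Perea~\cite{PP} applied it to the full list of excesses, obtaining a linear program of exponential size for the nucleolus.

\section{Leximin Points}\label{sec:lex}

We need one fact about leximin points. It will be applied once to the excesses and once to the local excesses.

\begin{lemma}\label{lem:midpoint}
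Let $x$ be a leximin point of a finite family $(f_a)_{a\in A}$ of concave functions on a convex set $X$. Let $z\in X$, and suppose that $D=\{a\in A: f_a(x)\ne f_a(z)\}$ is non-empty. Then
\[
\min_{a\in D}f_a(z)<\min_{a\in D}f_a(x).
\]
\end{lemma}

\begin{proof}
Let $t=\min_{a\in D}f_a(x)$, and suppose that $f_a(z)\ge t$ for all $a\in D$. The vector $q=\frac12(f(x)+f(z))$ agrees with $f(x)$ outside $D$. On $D$, each of its entries is the average of two different numbers that are at least $t$, and so exceeds $t$. Thus $q$ has the same entries below $t$ as $f(x)$, and fewer entries equal to $t$. Hence $\sort(q)$ is lexicographically larger than $\sort(f(x))$. By concavity $f(\frac12(x+z))\ge q$ entrywise, and sorting preserves entrywise inequalities. This contradicts the choice of $x$.
$\blacksquare$
\end{proof}

\section{Dynamic Programming}\label{sec:dp}

We recall the model of~\cite{KT}, which is based on~\cite{MRC}. In a \emph{directed hypergraph} $H=(V,E)$, each arc $e=(v,J)$ has a \emph{tail} $v\in V$ and a set of \emph{heads} $J\subseteq V$. A \emph{source} is a vertex that is a head of no arc, and a \emph{sink} is one that is the tail of no arc. The \emph{descendants} of $v$ are the vertices reached from $v$ by zero or more steps from a tail to a head. We assume that $H$ is \emph{acyclic}: its vertices can be ordered so that the tail of every arc precedes its heads. We also assume that $H$ is \emph{integral}: distinct heads of an arc have no common descendant.

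We regard a (hyper)path as a set of vertices and arcs. If $v$ is a sink, the only \emph{path from $v$} is $\{v\}$. Otherwise a path from $v$ consists of $v$, an arc $(v,J)$, and one path from each $j\in J$. Integrality makes these subpaths disjoint, so a path is a rooted tree. Each of its vertices other than the root is a head of exactly one of its arcs, and each of its vertices other than the sinks is the tail of exactly one. By the recursive definition, replacing the subtree at a vertex $u$ by any path from $u$ gives another path.

Let $\cP$ be the set of paths from sources, and let $A=V\cup E$. Every $a\in A$ lies on a member of $\cP$: walk backwards from $a$ to a source, and make the remaining choices arbitrarily.

\begin{definition}\label{def:dp}
An \emph{integral dynamic program} for the minimum excess coalition problem at an imputation $x^0$ consists of a hypergraph $H$ as above and two affine maps
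\[
g(P)=g_0+\sum_{e\in P\cap E}g_e\in\R^n,\qquad c(P)=c_0+\sum_{e\in P\cap E}c_e\in\R .
\]
For each $P\in\cP$, the vector $g(P)$ must be the incidence vector of a coalition $S_P$. Every coalition $S$ must arise in this way and satisfy $\nu(S)-x^0(S)=\max\{c(P):P\in\cP,\ S_P=S\}$.
\end{definition}

We use the hypothesis of Theorem~\ref{th:main} at just one imputation $x^0$, for instance the one with $x^0_i=\nu(\{i\})$ for all $i<n$. All we need is that $(H,g,c)$ and the $n+1$ values defining $I$ are available as rational data of encoding length polynomial in $T$.\footnote{The values defining $I$ also appear in the linear programs of~\cite{KT}. If only $x^0$ and $(H,g,c)$ are given, they can be recovered. In the notation of Section~\ref{sec:local}, $-\nu(S)$ is the minimum over $P\in\cP$ of $\ell_P(0)+M|S_P\triangle S|$, where $M=1+\sum_{e\in E}|\ell_e(0)|$. This objective is a constant plus a sum over the arcs of $P$, so one bottom-up pass through $H$ minimizes it.}

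\subsection{Local Excesses}\label{sec:local}

For any $x\in\R^n$, define the \emph{length} of $P\in\cP$ by
\[
\ell_P(x)=(x-x^0)^\top g(P)-c(P)=\ell_0(x)+\sum_{e\in P\cap E}\ell_e(x),
\]
where $\ell_e(x)=(x-x^0)^\top g_e-c_e$ for $e\in E\cup\{0\}$. By Definition~\ref{def:dp}, for all $x,z\in\R^n$,
\begin{align}
\ex_S(x)&=\min\{\ell_P(x):P\in\cP,\ S_P=S\},\label{eq:excess}\\
\ell_P(x)-\ell_P(z)&=x(S_P)-z(S_P).\label{eq:difference}
\end{align}
The \emph{local excess} of $a\in A$ is
\[
m_a(x)=\min\{\ell_P(x): a\in P\in\cP\}.
\]
It is a minimum of finitely many affine functions of $x$, and hence concave.

We describe the vector $m(x)=(m_a(x))_{a\in A}$ by the following linear system in $x\in\R^n$, $y\in\R^A$ and $\pi\in\R^V$:
\begin{equation}\label{eq:system}
\begin{aligned}
\pi_v&=0 &&\text{for every sink } v,\\
y_s&=\ell_0(x)+\pi_s &&\text{for every source } s,\\
y_e-y_v&=\ell_e(x)+\pi(J)-\pi_v\quad &&\text{for every arc } e=(v,J),\\
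y_e&\ge y_u &&\text{for every arc } e=(v,J)\text{ and every } u\in J\cup\{v\}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:system}
\begin{enumerate}
\item[(a)] For every $x\in\R^n$ there is a $\pi$ such that $(x,m(x),\pi)$ satisfies \eqref{eq:system}.
\item[(b)] If $(x,y,\pi)$ satisfies \eqref{eq:system}, then $y\le m(x)$, and every $P\in\cP$ with root $s$ has length
\begin{equation}\label{eq:telescope}
\ell_P(x)=y_s+\sum_{e=(v,J)\in P}(y_e-y_v).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\pi_v$ be the minimum of $\sum_{e\in Q\cap E}\ell_e(x)$ over all paths $Q$ from $v$. The first line of \eqref{eq:system} is clear. The second holds because a path containing a source has it as its root. The fourth holds because a path containing an arc contains its tail and its heads.

For the third, let $e=(v,J)$. A member of $\cP$ through $v$ consists of a path from $v$ and a remainder, and the two can be chosen independently. Let $\rho$ be the least length of a remainder, including the term $\ell_0(x)$. Then $m_v(x)=\rho+\pi_v$ and $m_e(x)=\rho+\ell_e(x)+\pi(J)$. Subtracting gives the third line.

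(b) Add the second line of \eqref{eq:system} for $s$ to the third line for all arcs of $P$. For each vertex $v$ of $P$, the term $\pi_v$ occurs once with each sign, unless $v$ is a sink, in which case it is zero. This gives \eqref{eq:telescope}.

Now let $a\in P$, and let $s=v_0,e_1,v_1,e_2,\dots$ be the branch of $P$ leading to $a$, which ends with $a=e_k$ or $a=v_k$. Every difference $y_e-y_v$ in \eqref{eq:telescope} is non-negative. Dropping those off the branch and then using $y_{e_i}\ge y_{v_i}$, we get
\[
\ell_P(x)\ \ge\ y_{v_0}+\sum_{i=1}^k(y_{e_i}-y_{v_{i-1}})\ \ge\ y_a .
\]
Minimizing over the paths $P\in\cP$ through $a$ gives $m_a(x)\ge y_a$.
$\blacksquare$
\end{proof}

\subsection{Local Excesses Determine the Nucleolus}

By Lemma~\ref{lem:system}, identity \eqref{eq:telescope} holds with $y=m(x)$. So the length of a path is determined by the local excesses of its own vertices and arcs. That is, for all $P\in\cP$ and $x,z\in\R^n$,
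\begin{equation}\label{eq:witness}
\ell_P(x)\ne\ell_P(z)\quad\Longrightarrow\quad m_a(x)\ne m_a(z)\ \text{ for some } a\in P .
\end{equation}

\begin{proof}[of Theorem~\ref{th:local}]
Let $x$ be a leximin point of $m$ on $I$, let $z$ be the nucleolus, and suppose that $x\ne z$. The family $\cD=\{S\subseteq[n]:x(S)\ne z(S)\}$ is non-empty and contains neither $\emptyset$ nor $[n]$. Put
\[
\tau=\min_{S\in\cD}\ex_S(z).
\]

Apply Lemma~\ref{lem:midpoint} to the excesses and their leximin point $z$. It gives a coalition $S\in\cD$ with $\ex_S(x)<\tau$. By \eqref{eq:excess} there is a path $P\in\cP$ with $S_P=S$ and $\ell_P(x)<\tau$, and by \eqref{eq:difference} we have $\ell_P(x)\ne\ell_P(z)$. So \eqref{eq:witness} gives an $a\in P$ with $m_a(x)\ne m_a(z)$. Moreover $m_a(x)\le\ell_P(x)<\tau$.

Now apply Lemma~\ref{lem:midpoint} to the local excesses and their leximin point $x$. It gives a $b\in A$ with
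\[
m_b(z)<m_b(x)\qquad\text{and}\qquad m_b(z)<m_a(x)<\tau .
\]
Let $Q\in\cP$ be a path through $b$ with $\ell_Q(z)=m_b(z)$. Then $\ell_Q(z)<m_b(x)\le\ell_Q(x)$, so $S_Q\in\cD$ by \eqref{eq:difference}. But $\ex_{S_Q}(z)\le\ell_Q(z)<\tau$ by \eqref{eq:excess}, contrary to the definition of $\tau$.
$\blacksquare$
\end{proof}

\section{A Compact Linear Program}\label{sec:lp}

It remains to find a leximin point of $m$. We use the following textbook fact~\cite[Chapters~10 and~13]{Schrijver}. If an explicitly given rational linear program has a finite optimum, then an optimal solution can be found in polynomial time. In particular, the encoding length of the optimal value is polynomial in that of the program.

\begin{proof}[of Theorem~\ref{th:main}]
Let $K=|A|$. Consider the polyhedron $R$ of all $(x,y,\pi,t,r)$ such that $x\in I$, the system \eqref{eq:system} holds, and
\[
r_{k,a}\ge0,\qquad r_{k,a}\ge t_k-y_a\qquad\text{for all } k\in[K],\ a\in A .
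\]
This description has $O(n+K^2)$ variables and constraints, and it can be written down in time polynomial in $T$. On $R$ define the linear objectives
\[
\varphi_k=k\,t_k-\sum_{a\in A}r_{k,a}\qquad(k\in[K]).
\]

Let $\sigma_k(x)$ be the sum of the $k$ smallest entries of $m(x)$, and let $B\subseteq A$ be a set of $k$ indices attaining this sum. By Lemma~\ref{lem:system}(b), every point of $R$ satisfies
\[
\varphi_k\ \le\ \sum_{a\in B}(t_k-r_{k,a})\ \le\ y(B)\ \le\ \sigma_k(x).
\]
Conversely, every $x\in I$ extends to a point of $R$ with $\varphi_k=\sigma_k(x)$ for all $k$ at once. Indeed, take $y=m(x)$ and $\pi$ from Lemma~\ref{lem:system}(a), let $t_k$ be the $k$-th smallest entry of $y$, and let $r_{k,a}=\max\{0,t_k-y_a\}$.

Hence, if a point of $R$ lexicographically maximizes $(\varphi_1,\dots,\varphi_K)$, its component $x$ lexicographically maximizes $(\sigma_1,\dots,\sigma_K)$ on $I$. The numbers $\sigma_k(x)$ are the partial sums of $\sort(m(x))$, and passing to partial sums preserves lexicographic order. So $x$ is a leximin point of $m$, and by Theorem~\ref{th:local} it is the nucleolus.

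To find such a point, maximize $\varphi_1,\dots,\varphi_K$ over $R$ in turn, after each step adding the equation that fixes the objective at its optimal value. These $K$ programs have finite optima because $I$ is non-empty and bounded. The feasible region of each is a face of $R$, so it can also be described by turning some of the original inequalities into equations. Therefore one polynomial in $T$, independent of the step, bounds the encoding lengths of all the optimal values. Each of the $K$ programs thus has polynomial encoding length, and the total running time is polynomial in $T$.
$\blacksquare$
\end{proof}

\section{Applications}\label{sec:applications}

We illustrate the construction on weighted voting games. Such a game is given by non-negative integer weights $w_1,\dots,w_n$ and a positive integer quota $q$. A coalition $S$ has value $1$ if $w(S)\ge q$ and value $0$ otherwise.

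Use the knapsack network on the pairs $(i,h)$, with $0\le i\le n$ and $0\le h\le q$, that are reachable from $(0,0)$ by the following arcs. For $i\in[n]$, the vertex $(i-1,h)$ has an arc of length $0$ to $(i,h)$, which omits player $i$. It also has an arc of length $x_i$ to $(i,\min\{q,h+w_i\})$, which selects player $i$. (The two may be parallel, which does not affect our proofs.) Each vertex $(n,h)$ has an arc to a common sink, of length $-1$ if $h=q$ and $0$ otherwise.

Every arc has a single head, so the network is integral. Its paths correspond to the coalitions, and their lengths are the excesses. Here $K=O(nq)$, and we obtain an explicit form of Pashkovich's result~\cite{Pashkovich}.

\begin{corollary}
Consider a weighted voting game with non-negative integer weights, positive integer quota $q$ and at least one imputation. Its nucleolus is the $x$-component of every lexicographic optimum of an explicit linear program with $O(nq)$ objectives and $O(n^2q^2)$ variables and constraints. In particular, it can be computed in pseudopolynomial time.
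\end{corollary}

K\"onemann and Toth also apply Theorem~\ref{th:main} to $b$-matching games on graphs of bounded treewidth, by building a dynamic program from a tree decomposition. That construction does not depend on how Theorem~\ref{th:main} is proved, and we refer to~\cite{KT} for it.

\section{Conclusion and Future Work}

Given an integral dynamic program for the minimum excess coalition problem, the nucleolus is the leximin point of the local excesses, and these have a compact linear description. Our aim was a short argument, and we have not optimized the running time: the algorithm solves $|V|+|E|$ linear programs although the nucleolus has only $n$ coordinates.

The proof of Theorem~\ref{th:local} uses the structure of the hypergraph only through \eqref{eq:witness}. It would be interesting to find other combinatorial representations of games with this property.

\end{document}
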